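\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\prox}{\mathrm{prox}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm i}

\title{Critical Step Sizes of Coordinate Descent\\ with Non-Separable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fercoq and Bianchi proved that a coordinate descent version of the V\~u-Condat algorithm converges with step sizes $\tau_i$ governed by the coordinate-wise Lipschitz constants $\beta_i$, even when the non-smooth terms are not separable. They draw the $n$ blocks independently, and they conjecture that $\beta_i$ can be halved in their condition.

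We study how large $\max_i\tau_i\beta_i$ can be, in the worst case over convex problems without a dual variable, if the residual is to tend to zero. Under independent uniform sampling, the critical value lies between $1+1/(2n-1)$ and $1+1/n$, so the conjecture is false for every $n\geq2$. Under random reshuffling, it is of order $1/n$. Under the cyclic rule, it is $(2\pi+o(1))/(n\ln n)$. With a separable non-smooth term, it would be $2$ in all three cases.

We also show that, once a single linear constraint is dualized, no constant multiple of the bound of Fercoq and Bianchi ensures convergence when the blocks are drawn without replacement. All our counterexamples are quadratic problems on linear subspaces, with blocks of dimension at most three.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $\cX=\cX_1\times\dots\times\cX_n$ and $\cY$ be Euclidean spaces and let $M:\cX\to\cY$ be linear. We are interested in the convex problem
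\begin{equation}\label{eq:pb}
\min_{x\in\cX}\ f(x)+g(x)+h(Mx),
\end{equation}
where $f$ is smooth while $g$ and $h$ are accessed through their proximity operators. A coordinate descent (CD) method changes one block $x^{(i)}$ at a time. Much of its appeal comes from the step size $\tau_i$, which can be tuned to the Lipschitz constant $\beta_i$ of $\nabla f$ along that block. The global Lipschitz constant may be $n$ times larger.

When $h=0$ and $g$ is separable, the situation is simple. A proximal gradient update of block $i$ decreases the objective as soon as $\tau_i\beta_i<2$. This range of step sizes therefore serves whether the blocks are drawn independently, reshuffled at each pass or visited cyclically; see \cite{Nes12,RT14,SV22,BT13} for convergence analyses.

When $g$ is not separable, updating a single block may leave the domain of $g$, and this argument is lost. Stochastic Fej\'er monotonicity \cite{CP15} restores convergence, but with step sizes given by the global Lipschitz constant. Fercoq and Bianchi \cite{FB} recovered long steps. For a CD version of the V\~u-Condat algorithm \cite{Vu13,Con13}, they proved almost sure convergence on Problem~\eqref{eq:pb} with no separability assumption, under a condition that reads $\tau_i\beta_i<1$ when $h=0$. Two differences with the separable theory remain. The first is the factor $2$, which the conclusion of \cite{FB} conjectures to be removable. The second is that the blocks must be drawn independently, whereas many CD codes sweep through permutations. We show that neither restriction can be lifted, and we measure what the second one costs.

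The closest positive result on sampling without replacement is due to Latafat, Themelis and Patrinos \cite{LTP22}. They allow a non-separable $g$ and essentially cyclic rules, provided that $f$ is separable. Their Lyapunov function is the forward-backward envelope of \cite{PB13}, and we borrow this idea. Chow, Wu and Yin \cite{CWY17} treat cyclic updates of non-expansive operators by under-relaxing them. Other CD methods for non-separable problems \cite{HKR20,CN22} use different updates. We know of no earlier result that locates the step size limit of the unrelaxed method when both $f$ and $g$ are non-separable.

Our analysis of the cyclic rule involves triangular truncation. The norm of this operation on $n\times n$ matrices is of order $\ln n$ \cite{KP70}, and more precisely is equivalent to $(\ln n)/\pi$ \cite{ACN92}. For quadratic problems, this logarithm is known to enter the rate of cyclic methods \cite{Osw94,SH15} and to disappear under random reordering \cite{OZ17}. In our setting it decides whether the method converges at all. Finally, the cyclic multi-block ADMM may diverge \cite{CHYY16}, while on linear systems random permutations make it converge in expectation \cite{SLY20}. For the primal-dual algorithm studied here, random permutations give no such protection.

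\subsection{Contribution}

\begin{itemize}
\item We disprove the conjecture of \cite{FB} for every $n\geq2$. The coefficient of $\beta_i$ in their condition is the best one that does not depend on $n$.
\item For $h=0$, we prove convergence theorems and give counterexamples that yield the following worst-case limits on $\max_i\tau_i\beta_i$. Convergence refers to the residual, and blocks may have dimension larger than one.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Selection of the blocks & Separable $g$ (classical) & General $g$ (this paper)\\
\hline
Independent and uniform & $2$ & between $1+\frac1{2n-1}$ and $1+\frac1n$\\
Random reshuffling & $2$ & $\Theta(1/n)$\\
Cyclic & $2$ & $(2\pi+o(1))/(n\ln n)$\\
\hline
\end{tabular}
\end{center}
The constant $2\pi$ rests on an extension of the sharp triangular truncation bound from linear maps to Lipschitz maps.
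\item For $h\neq0$, we construct problems on which the step size condition of \cite{FB} holds with an arbitrarily large margin, and yet the algorithm diverges along every sequence of permutations.
\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:main} recalls the algorithm and states the results. Section~\ref{sec:iid} deals with independent sampling. For sampling without replacement, convergence is proved in Section~\ref{sec:conv} and divergence in Section~\ref{sec:div}.

\section{Algorithm and Critical Step Sizes}\label{sec:main}

\subsection{Notation}

We write $\Pi_i$ for the orthogonal projection of $\cX$ that keeps block $i$ and sets the others to zero. The space $\cY$ is also a product of blocks $\cY_j$. The blocks of $M$ are $M_{j,i}$, and $m_j\geq1$ counts the indices $i$ with $M_{j,i}\neq0$. Given positive numbers $\tau=(\tau_i)$, the operator $D(\tau)$ multiplies block $i$ by $\tau_i$, and
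\[
\prox_{\tau,g}(u)=\arg\min_w\ g(w)+\sum_i\frac{\|w^{(i)}-u^{(i)}\|^2}{2\tau_i}.
\]
We use the same notation on $\cY$, with $\sigma=(\sigma_j)$. A star denotes the adjoint of an operator or the conjugate of a function.

\subsection{Main algorithm}

Algorithm~\ref{algo} below is Algorithm~1 of \cite{FB}, run with an arbitrary sequence of indices $(i_k)_{k\geq1}$.

\begin{algorithm}[ht]
\caption{Primal-dual coordinate descent \cite{FB}}\label{algo}
Given $(x_k,y_k)$, let
\begin{align*}
\overline y_{k+1}&=\prox_{\sigma,h^\star}\big(y_k+D(\sigma)Mx_k\big),\\
\overline x_{k+1}&=\prox_{\tau,g}\Big(x_k-D(\tau)\big(\nabla f(x_k)+M^\star(2\overline y_{k+1}-y_k)\big)\Big).
\end{align*}
With $i=i_{k+1}$, set $x^{(i)}_{k+1}=\overline x^{(i)}_{k+1}$, and set $y^{(j)}_{k+1}=y^{(j)}_k+\frac1{m_j}(\overline y^{(j)}_{k+1}-y^{(j)}_k)$ whenever $M_{j,i}\neq0$. All other blocks are unchanged.
\end{algorithm}

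The following assumption is in force throughout the paper.

\begin{assum}\label{hyp}
The functions $f,g,h$ are convex, proper and closed. The Lagrangian $f(x)+g(x)+\ps{y,Mx}-h^\star(y)$ has a saddle point. The function $f$ is differentiable on $\cX$ and, for all $x\in\cX$ and all $u$ supported on block $i$,
\[
f(x+u)\leq f(x)+\ps{\nabla f(x),u}+\tfrac{\beta_i}2\|u\|^2.
\]
\end{assum}

Let $\rho_i$ be the spectral radius of $\sum_j(2m_j-1)\sigma_jM_{j,i}^\star M_{j,i}$. Theorem~1 of \cite{FB} states that $(x_k,y_k)$ converges almost surely to a saddle point if the indices are independent and uniform and
\begin{equation}\label{eq:FB}
\tau_i(\beta_i+\rho_i)<1\qquad(1\leq i\leq n).
\end{equation}

We call \emph{epoch} a group of iterations $Kn+1,\dots,Kn+n$. A sequence of indices is \emph{without replacement} if each epoch visits every block once. \emph{Random reshuffling} uses independent uniform permutations in successive epochs. The \emph{cyclic rule} always uses the order $1,\dots,n$.

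\subsection{The case $h=0$}

If $h=0$ and $y_0=0$, the dual variable stays at zero and the algorithm becomes
\begin{equation}\label{eq:cd}
\overline x_{k+1}=\prox_{\tau,g}\big(x_k-D(\tau)\nabla f(x_k)\big),\qquad
x_{k+1}=x_k+\Pi_{i_{k+1}}(\overline x_{k+1}-x_k).
\end{equation}
Let $\cS$ be the set of minimizers of $F=f+g$. We say that a run of \eqref{eq:cd} \emph{succeeds} if the \emph{residual} $\overline x_{k+1}-x_k$ tends to zero and if, whenever $\cS$ is bounded, $\mathrm{dist}(x_k,\cS)\to0$. Our counterexamples violate the first requirement.

The \emph{critical step size} of a selection rule is the supremum of the numbers $b$ such that \eqref{eq:cd} succeeds almost surely for all problems with $n$ blocks, all initial points and all step sizes with $\max_i\tau_i\beta_i\leq b$. We denote it by $b_n^{\rm ind}$ for independent uniform sampling, by $b_n^{\rm rr}$ for random reshuffling and by $b_n^{\rm cyc}$ for the cyclic rule.

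We call a problem \emph{quadratic} if $f$ is a convex quadratic form and $g$ is the indicator of a linear subspace.

\begin{theorem}[Independent sampling]\label{th:iid}
We have $1+\frac1{2n-1}\leq b_n^{\rm ind}\leq1+\frac1n$. More precisely:
\begin{enumerate}[a)]
\item If the indices are independent and uniform and $\max_i\tau_i\beta_i<1+\frac1{2n-1}$, then \eqref{eq:cd} succeeds almost surely.
\item There is a quadratic problem with scalar blocks, $\beta_i=1$ and $\cS=\{0\}$ that behaves as follows when $\tau_i=b$ for all $i$. If $b=1+\frac1n$ and $x_0\neq0$, the residual stays away from zero for every sequence of indices. If $b>1+\frac1n$, then for Lebesgue-almost every $x_0$ the iterates are almost surely unbounded under independent sampling.
\end{enumerate}
\end{theorem}

\begin{remark}
View the problem of part b) as an instance of \eqref{eq:pb} with $h=0$, $M=I$ and $\sigma$ small. It shows that the theorem of \cite{FB} becomes false if $\beta_i$ is replaced by $\theta\beta_i$ in \eqref{eq:FB}, for any $\theta<n/(n+1)$. This excludes the conjectured value $\theta=1/2$ for all $n\geq2$.
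\end{remark}

\begin{theorem}[Random reshuffling]\label{th:rr}
We have $b_n^{\rm rr}=\Theta(1/n)$. More precisely:
\begin{enumerate}[a)]
\item If $\max_i\tau_i\beta_i\leq\frac1{6n}$, then \eqref{eq:cd} succeeds almost surely under random reshuffling.
\item For $n\geq18$, there are a quadratic problem with blocks of dimension $3$, step sizes with $\tau_i\beta_i=10^6/n$ and an initial point such that the residual grows geometrically for every sequence of indices without replacement.
\end{enumerate}
\end{theorem}

\begin{theorem}[Cyclic rule]\label{th:cyc}
We have $\lim_{n\to\infty}(n\ln n)\,b_n^{\rm cyc}=2\pi$. More precisely:
\begin{enumerate}[a)]
\item If $\max_i\tau_i\beta_i\leq\frac{2\pi}{n(\ln n+41)}$, then \eqref{eq:cd} succeeds for every sequence of indices without replacement.
\item Let $c>2\pi$. For all large $n$, there are a quadratic problem with blocks of dimension $2$, step sizes with $\tau_i\beta_i=\frac c{n\ln n}$ and an initial point such that the residual is unbounded under the cyclic rule.
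\end{enumerate}
\end{theorem}

\begin{remark}
In the example of Theorem~\ref{th:cyc}~b), the step size is $1$ and the global Lipschitz constant of $\nabla f$ is $L=c/\ln n$. Thus even the short steps $\tau<2/L$, which suffice for the full proximal gradient method and in \cite{CP15}, are too long for the cyclic rule. So is any fixed fraction of them.
\end{remark}

\subsection{The case $h\neq0$}

With a dual variable, shrinking the right-hand side of \eqref{eq:FB} does not help, even by a factor that depends on $n$.

\begin{theorem}\label{th:pd}
Let $n\geq2$ and $c>0$. There is an instance of \eqref{eq:pb} with blocks of dimension $2$, in which $f=0$, $g$ is the indicator of a subspace and $h$ is the indicator of $\{0\}\subset\bR$, with the following property. For some step sizes satisfying $\max_i\tau_i(\beta_i+\rho_i)\leq c$ and some initial point, the distance from the iterates of Algorithm~\ref{algo} to the set of saddle points grows geometrically for every sequence of indices without replacement.
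\end{theorem}

\section{Proof of Theorem~\ref{th:iid}}\label{sec:iid}

\subsection{Preliminary lemma}

In all convergence proofs we replace $x^{(i)}$ by $\tau_i^{-1/2}x^{(i)}$. We may thus assume that $\tau_i=1$ and $\beta_i\leq b$ for all $i$, with $b>0$. Put
\[
L=nb,\qquad d(x)=\prox_g(x-\nabla f(x))-x,\qquad Y(x)=d(x)+\tfrac12x .
\]
The map $d$ is continuous, its set of zeros is $\cS$, and \eqref{eq:cd} reads $x_{k+1}=x_k+\Pi_{i_{k+1}}d(x_k)$.

\begin{lemma}\label{lem:basic}
Let $x,u\in\cX$ and $\Delta=\nabla f(x+u)-\nabla f(x)$.
\begin{enumerate}[a)]
\item $f(x+u)\leq f(x)+\ps{\nabla f(x),u}+\frac L2\|u\|^2$.
\item $\|\Delta\|^2\leq L\ps{\Delta,u}$, or equivalently $\|\Delta-\frac L2u\|\leq\frac L2\|u\|$.
\item If $u$ is supported on one block, then $\|\Delta\|\leq Ln^{-1/2}\|u\|$.
\item If $L\leq2$, then $Y$ is $\frac{1+L}2$-Lipschitz and $d$ is $(1+\frac L2)$-Lipschitz.
\end{enumerate}
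\end{lemma}

\begin{proof}
For a), write $x+u=\frac1n\sum_i(x+n\Pi_iu)$ and use convexity and Assumption~\ref{hyp}. For a convex function, a) implies
\[
\|\Delta\|^2\leq2L\big(f(x+u)-f(x)-\ps{\nabla f(x),u}\big),
\]
see \cite[Theorem~2.1.5]{Nes04}. Exchanging the two points and adding gives b). If $u$ is supported on one block, the right-hand side is at most $Lb\|u\|^2$, which is c).

If $L\leq2$, then $I-\nabla f$ is non-expansive by b). So is $R=2\prox_g-I$. Part d) follows from $Y(x)=\frac12R(x-\nabla f(x))-\frac12\nabla f(x)$.
\end{proof}

\subsection{Convergence}

We use the Lyapunov function of \cite{FB} with a smaller weight on its Bregman term. Fix $x_*\in\cS$ and let
\[
W(x)=\tfrac12\|x-x_*\|^2+(1-\tfrac1n)\big(f(x)-f(x_*)-\ps{\nabla f(x_*),x-x_*}\big).
\]
Write $z=x_k-x_*$, $d=d(x_k)$ and $G=\nabla f(x_k)-\nabla f(x_*)$. We have $-d-\nabla f(x_k)\in\partial g(x_k+d)$ and $-\nabla f(x_*)\in\partial g(x_*)$. Monotonicity of $\partial g$ gives $\ps{d+G,z+d}\leq0$. Let $\bE_k$ denote the expectation given $i_1,\dots,i_k$. Then
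\begin{align*}
n\big(\bE_kW(x_{k+1})-W(x_k)\big)
&\leq\ps{z,d}+\tfrac12\|d\|^2+(1-\tfrac1n)\big(\ps{G,d}+\tfrac b2\|d\|^2\big)\\
&\leq-\tfrac12\big(1-(1-\tfrac1n)b\big)\|d\|^2-\tfrac1n\ps{G,d}-\ps{G,z}\\
&\leq-\tfrac12\big(1-(1-\tfrac1{2n})b\big)\|d\|^2 .
\end{align*}
The last line uses $\ps{G,z}\geq\|G\|^2/(nb)$, from Lemma~\ref{lem:basic}~b), and $-\ps{G,d}-\|G\|^2/b\leq\frac b4\|d\|^2$.

If $b<1+\frac1{2n-1}$, the coefficient of $\|d\|^2$ is negative. Hence $\sum_k\bE\|d(x_k)\|^2<\infty$, and $W(x_k)$ is a non-negative supermartingale. Almost surely, $d(x_k)\to0$ and $(x_k)$ is bounded, with all its cluster points in $\cS$. This proves a).

\subsection{Counterexample}

Take $\cX=\bR^n$ and $f(x)=\frac12(x^{(1)}+\dots+x^{(n)})^2$, and let $g$ be the indicator of $\{x^{(1)}=\dots=x^{(n)}\}$. Then $\beta_i=1$ and $\cS=\{0\}$. With $\tau_i=b$, the update of coordinate $i$ is
\[
x^{(i)}\leftarrow(b-\tfrac1n)\,x^{(0)},\qquad\text{where }x^{(0)}:=-(x^{(1)}+\dots+x^{(n)}).
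\]
For $b=1+\frac1n$, this update exchanges $x^{(i)}$ and $x^{(0)}$. The algorithm thus merely permutes $n+1$ numbers. If $x_0\neq0$, it stays in a finite set that does not contain $0$, so the residual is bounded away from zero.

For $b>1+\frac1n$, each update is linear and its determinant has modulus $b-\frac1n>1$. For any sequence of indices, the products of these maps are therefore unbounded, and the initial points with a bounded orbit form a proper subspace. Fubini's theorem completes the proof of b). \qed

\section{Convergence without Replacement}\label{sec:conv}

In this section we prove Theorems~\ref{th:rr}~a) and~\ref{th:cyc}~a). In both cases $L\leq1/6$.

\subsection{Study of one epoch}

The forward-backward envelope is the finite-valued function
\[
\Phi(x)=\min_w\ f(x)+\ps{\nabla f(x),w-x}+g(w)+\tfrac12\|w-x\|^2 .
\]
The minimum is attained at $x+d(x)$. Since $L\leq1$, Lemma~\ref{lem:basic}~a) gives
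\begin{equation}\label{eq:below}
\Phi(x)\geq F(x+d(x))\geq\min F .
\end{equation}
Consider one epoch, and number its iterates $x_0,\dots,x_n$. Set
\[
d_t=d(x_t),\quad Y_t=Y(x_t),\quad u_t=x_t-x_{t-1}=\Pi_{i_t}d_{t-1},\quad u=x_n-x_0,\quad U=\|u\|.
\]
The vectors $u_t$ are orthogonal, so $U^2=\sum_t\|u_t\|^2$ and $\|x_t-x_0\|\leq U$. Block $i_t$ has not moved before step $t$. Hence
\begin{equation}\label{eq:tri}
\Pi_{i_t}d_0=u_t-\Pi_{i_t}(Y_{t-1}-Y_0).
\end{equation}

\begin{lemma}\label{lem:epoch}
For every order of the blocks, $\ 2\big(\Phi(x_n)-\Phi(x_0)\big)\leq LU\|d_0\|-(1-3L)U^2$.
\end{lemma}

\begin{proof}
Let $x,v\in\cX$. Test the minimum defining $\Phi(x+v)$ at $w=x+d(x)$, and use the convexity inequality $f(x+v)-\ps{\nabla f(x+v),v}\leq f(x)$. This yields
\begin{equation}\label{eq:step}
\Phi(x+v)-\Phi(x)\leq\ps{\nabla f(x+v)-\nabla f(x),d(x)}-\ps{v,d(x)}+\tfrac12\|v\|^2 .
\end{equation}
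Let $\Delta_t=\nabla f(x_t)-\nabla f(x_{t-1})$ and $\Delta=\sum_t\Delta_t$. By Lemma~\ref{lem:basic}~c) and d),
\[
\sum_t\ps{\Delta_t,d_{t-1}-d_0}\leq\frac L{\sqrt n}\Big(\sum_t\|u_t\|\Big)(1+\tfrac L2)U\leq L(1+\tfrac L2)U^2 .
\]
We apply \eqref{eq:step} to each step, where $\ps{u_t,d_{t-1}}=\|u_t\|^2$, and add. We also apply it once to the whole epoch. The two resulting bounds are
\begin{align*}
\Phi(x_n)-\Phi(x_0)&\leq\ps{\Delta,d_0}+L(1+\tfrac L2)U^2-\tfrac12U^2,\\
\Phi(x_n)-\Phi(x_0)&\leq\ps{\Delta-u,d_0}+\tfrac12U^2 .
\end{align*}
Averaging them with weights $1-\frac L2$ and $\frac L2$ gives
\[
\Phi(x_n)-\Phi(x_0)\leq\ps{\Delta-\tfrac L2u,d_0}-\tfrac{1-3L}2U^2 .
\]
We conclude with Lemma~\ref{lem:basic}~b).
\end{proof}

It remains to bound the initial residual $\|d_0\|$ by the displacement $U$. This is the only point where the order of the blocks matters. Once this is done, we shall conclude as follows. Let $U_K=\|x_{Kn+n}-x_{Kn}\|$.

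\begin{lemma}\label{lem:end}
If $U_K\to0$, $d(x_{Kn})\to0$ and $\sup_K\Phi(x_{Kn})<\infty$, then the run succeeds.
\end{lemma}

\begin{proof}
The iterates of epoch $K$ are within $U_K$ of $x_{Kn}$ and $d$ is Lipschitz, so $d(x_k)\to0$. If $\cS$ is bounded, so are the sublevel sets of the closed convex function $F$. By \eqref{eq:below}, the sequence $(x_k)$ is then bounded. Its cluster points are zeros of $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rr}~a)}

Let $m=\lceil n/2\rceil$, and take expectations conditionally on the previous epochs. Each $i_t$ is uniform, so
\[
\bE\sum_{t\leq m}\|\Pi_{i_t}d_0\|^2\geq\tfrac12\|d_0\|^2 .
\]
For $t\leq m$, given $i_1,\dots,i_{t-1}$, the index $i_t$ is uniform on a set of $n-t+1\geq m$ blocks. Therefore
\[
\bE\|\Pi_{i_t}(Y_{t-1}-Y_0)\|^2\leq\frac1m\bE\|Y_{t-1}-Y_0\|^2\leq\frac1m\Big(\frac{1+L}2\Big)^2\bE U^2 .
\]
By \eqref{eq:tri} and Minkowski's inequality,
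\begin{equation}\label{eq:rr}
\|d_0\|\leq\sqrt2\Big(1+\frac{1+L}2\Big)(\bE U^2)^{1/2}\leq\frac94(\bE U^2)^{1/2}.
\end{equation}
Lemma~\ref{lem:epoch} now gives
\[
2\big(\bE\Phi(x_n)-\Phi(x_0)\big)\leq-(1-\tfrac{21}4L)\,\bE U^2\leq-\tfrac18\bE U^2 .
\]
Thus $\Phi(x_{Kn})$ is a supermartingale, bounded below by \eqref{eq:below}. It is almost surely bounded, and $\sum_K\bE U_K^2<\infty$. By \eqref{eq:rr}, we also have $\sum_K\bE\|d(x_{Kn})\|^2<\infty$. Lemma~\ref{lem:end} applies almost surely. \qed

\subsection{Triangular truncation for Lipschitz maps}

If $Y$ were linear, the last term of \eqref{eq:tri} would be the strictly lower triangular part of $Y$ applied to $u$. The next lemma shows that the constant $1/\pi$ of the linear theory \cite{ACN92} survives when only distances are controlled.

\begin{lemma}\label{lem:trunc}
Let $\alpha_1,\dots,\alpha_n\geq0$ and $A=(\sum_t\alpha_t)^{1/2}$. Let $v_0,\dots,v_n\in\cX$ satisfy
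\[
\|v_t-v_s\|^2\leq\alpha_{s+1}+\dots+\alpha_t\qquad(0\leq s<t\leq n).
\]
Then, for every permutation $(i_1,\dots,i_n)$,
\[
\Big(\sum_{t=1}^n\|\Pi_{i_t}(v_{t-1}-v_0)\|^2\Big)^{1/2}\leq\Lambda A,\qquad\Lambda:=\frac{\ln n}\pi+3 .
\]
\end{lemma}

\begin{proof}
We may assume $v_0=0$. Let $N=2n$. Set $v_t=v_n$ and $\alpha_t=0$ for $n<t\leq N$. Extend both sequences to $\mathbb Z$ by $v_{t+N}=v_t+v_n$ and $\alpha_{t+N}=\alpha_t$.

A window of $\ell\leq n$ consecutive integers meets at most one translate of $\{1,\dots,n\}$ by a multiple of $N$. Hence $\|v_{t+\ell}-v_t\|^2\leq\alpha_{t+1}+\dots+\alpha_{t+\ell}$ for all $t$. The sequence $w_t=v_t-\frac tNv_n$ is $N$-periodic, and $w_{t+\ell}-w_t$ equals $v_{t+\ell}-v_t$ minus its mean over a period. Consequently,
\[
E_\ell:=\sum_{t=0}^{N-1}\|w_{t+\ell}-w_t\|^2\leq\ell A^2\quad(1\leq\ell\leq n),\qquad E_{N-\ell}=E_\ell .
\]

Expand $w_t=\sum_{j=0}^{N-1}\hat w_je^{2\pi\ii jt/N}$ in the complexification of $\cX$. Parseval's formula, applied to $w_{t+\ell}-w_t$ and to the indicator of $j$ consecutive residues, gives
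\[
E_\ell=4N\sum_{j=1}^{N-1}\sin^2\Big(\frac{\pi j\ell}N\Big)\|\hat w_j\|^2,
\qquad
\sum_{\ell=1}^{N-1}\frac{\sin^2(\pi j\ell/N)}{\sin^2(\pi\ell/N)}=j(N-j).
\]
Let $H=\frac{\pi^2}4+\sum_{\ell=1}^n\frac1\ell$. Since $\sin^{-2}\theta\leq\theta^{-2}+1$ on $(0,\pi/2]$,
\[
\sum_{j=1}^{N-1}j(N-j)\|\hat w_j\|^2
=\frac1{4N}\sum_{\ell=1}^{N-1}\frac{E_\ell}{\sin^2(\pi\ell/N)}
\leq\frac{A^2}{2N}\sum_{\ell=1}^n\Big(\frac{N^2}{\pi^2\ell}+\ell\Big)
\leq\frac{NHA^2}{2\pi^2}.
\]
Moreover, $\sum_{j=1}^{N-1}\frac1{j(N-j)}=\frac2N\sum_{j=1}^{N-1}\frac1j\leq\frac{2H}N$. By the Cauchy-Schwarz inequality,
\[
\|\Pi_{i_t}(w_{t-1}-\hat w_0)\|^2\leq\frac{2H}N\sum_{j=1}^{N-1}j(N-j)\|\Pi_{i_t}\hat w_j\|^2 .
\]
Each block occurs once among the $i_t$. Summing over $t$, we obtain
\[
\Big(\sum_{t=1}^n\|\Pi_{i_t}(w_{t-1}-\hat w_0)\|^2\Big)^{1/2}\leq\frac H\pi A .
\]

Finally, let $\bar v$ be the mean of $v_0,\dots,v_{N-1}$. For $1\leq t\leq n$,
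\[
v_{t-1}=(w_{t-1}-\hat w_0)+\bar v+\Big(\frac{t-1}N-\frac{N-1}{2N}\Big)v_n .
\]
The last coefficient has modulus at most $\frac12$, and $\|\bar v\|,\|v_n\|\leq A$. The quantity to be bounded is thus at most $(H/\pi+\frac32)A$. This is at most $\Lambda A$ because $H\leq\ln n+1+\pi^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cyc}~a)}

By Lemma~\ref{lem:basic}~d) and the orthogonality of the $u_t$, Lemma~\ref{lem:trunc} applies to $v_t=Y_t$ with $\alpha_t=(\frac{1+L}2)^2\|u_t\|^2$. With \eqref{eq:tri}, it gives
\begin{equation}\label{eq:cyc}
\|d_0\|\leq\Big(1+\frac{1+L}2\Lambda\Big)U .
\end{equation}
Lemma~\ref{lem:epoch} then yields
\[
2\big(\Phi(x_n)-\Phi(x_0)\big)\leq-\kappa U^2,\qquad\kappa=1-4L-\tfrac12L(1+L)\Lambda .
\]
Since $13\pi<41$, our hypothesis implies $L<2/(\Lambda+10)$. In particular $L\Lambda<2$, so that $\kappa\geq1-\frac L2(\Lambda+10)>0$. Hence $\Phi(x_{Kn})$ is non-increasing and $\sum_KU_K^2<\infty$. We conclude by \eqref{eq:cyc} and Lemma~\ref{lem:end}. \qed

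\section{Divergence without Replacement}\label{sec:div}

All the examples of this section use $\tau_i=1$.

\subsection{Proof of Theorem~\ref{th:cyc}~b)}

The classical extremal example for triangular truncation is the discrete Hilbert transform. We build the constraint from it.

\paragraph{The problem.}
Index the blocks $x^{(i)}\in\bR^2$ by $\mathbb Z/n\mathbb Z$, so that block $k$ is updated between $x_k$ and $x_{k+1}$. Let $\zeta=e^{2\pi\ii/n}$. To $2\times2$ matrices $(\hat T_j)_{j\in\mathbb Z/n\mathbb Z}$ we associate the block-circulant operator
\[
(Tx)^{(i)}=\sum_{\ell=1}^nT_\ell\,x^{(i-\ell)},\qquad T_\ell=\frac1n\sum_j\zeta^{j\ell}\,\hat T_j .
\]
It multiplies the $j$th Fourier coefficient of $x$ by $\hat T_j$. Let $m=\lfloor n/\ln n\rfloor$, with $n$ large enough that $m<n/2$. Put
\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
\hat P_0=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
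\hat P_{\pm j}=\tfrac12(I\pm\ii J)\quad(1\leq j\leq m),
\]
and $\hat P_j=0$ for the other frequencies. These are Hermitian projections, and $\hat P_{-j}$ is the complex conjugate of $\hat P_j$. The associated operator $P$ is therefore a real orthogonal projection. Let $g$ be the indicator of its range, and let
\[
f(x)=\frac L{2n}\Big\langle\omega,\sum_ix^{(i)}\Big\rangle^2,\qquad
\omega=\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix},\qquad L=\frac c{\ln n}.
\]
Then $\beta_i=L/n$. Moreover $\overline x_{k+1}=Tx_k$, where $\hat T_0=\hat P_0(I-L\omega\omega^\top)$ and $\hat T_j=\hat P_j$ for $j\neq0$.

\paragraph{The characteristic equation.}
Let $w_k$ be the value written in block $k$ between $x_k$ and $x_{k+1}$, and let $w_{-\ell}=x_0^{(-\ell)}$ for $1\leq\ell\leq n$. The algorithm is the real recurrence
\[
w_k=\sum_{\ell=1}^nT_\ell\,w_{k-\ell}.
\]
It is enough to find a complex solution $w_k=z^kv$ with $|z|>1$ and $v\neq0$. Indeed, for its real part or for its imaginary part, $w_k-w_{k-n}$ is then unbounded, and this vector is a block of the residual.

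Summing geometric series shows that, for $|z|>1$, the sequence $z^kv$ is a solution if and only if
\[
v=(1-z^{-n})\sum_jc_j(z)\hat T_jv,\qquad c_j(z)=\frac{\zeta^j}{n(z-\zeta^j)} .
\]
Write $z=1+s/n$, so that $c_0(z)=1/s$. It suffices to find $s$ with $\mathrm{Re}\,s>0$ at which the matrix
\[
B(s)=\frac s{1-z^{-n}}I-\hat T_0-s\sum_{1\leq|j|\leq m}c_j(z)\hat P_j
\]
is singular.

\paragraph{Expansion near $s=0$.}
On $|s|\leq2$, the function $(1-z^{-n})/s$ converges uniformly to $(1-e^{-s})/s$, which has no zero there. By Cauchy's estimates,
\[
\frac s{1-z^{-n}}=1+\frac{n+1}{2n}s+O(|s|^2),
\]
uniformly for $|s|\leq1$ and $n$ large. For $|s|\leq1$ and $1\leq|j|\leq m$, we have $n|1-\zeta^j|\geq4|j|$, and hence $n|z-\zeta^j|\geq3|j|$. Therefore
\[
|c_j(z)-c_j(1)|\leq\frac{|s|}{12j^2},\qquad\text{where }c_j(1)=\frac1{2n}\Big(-1+\ii\cot\frac{\pi j}n\Big).
\]
It follows that $B$ is analytic on the unit disc and that $B(s)=B_0(s)+O(|s|^2)$ uniformly in $n$, with
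\[
B_0(s)=I-\hat T_0+s(aI+\gamma J)=\begin{pmatrix}L/2+as&L/2-\gamma s\\ \gamma s&1+as\end{pmatrix}.
\]
Here, as $n\to\infty$,
\[
a=\frac{n+1+m}{2n}\to\frac12,\qquad
\gamma=\frac1{2n}\sum_{j=1}^m\cot\frac{\pi j}n\sim\frac{\ln n}{2\pi}.
\]

\paragraph{An unstable root.}
We compute
\[
\det B_0(s)=(a^2+\gamma^2)s^2-\nu s+\frac L2,\qquad
\nu=\frac{\gamma L}2-a\Big(1+\frac L2\Big)\longrightarrow\frac c{4\pi}-\frac12 .
\]
The limit of $\nu$ is positive because $c>2\pi$. Since $L\asymp\gamma^{-1}$, for large $n$ the roots are a conjugate pair $s_\pm$ with
\[
\mathrm{Re}\,s_\pm=\frac\nu{2(a^2+\gamma^2)}\asymp\gamma^{-2},\qquad
|s_\pm|\asymp|s_+-s_-|\asymp\gamma^{-3/2}.
\]
Consider the circle $|s-s_+|=\frac12\mathrm{Re}\,s_+$, which lies in the right half-plane. On it,
\[
|\det B_0(s)|=(a^2+\gamma^2)\,|s-s_+|\,|s-s_-|\asymp\gamma^{-3/2}.
\]
The entries of $B_0$ are bounded on this circle, so $|\det B-\det B_0|=O(|s|^2)=O(\gamma^{-3})$. By Rouch\'e's theorem, $\det B$ has a zero inside the circle for all large $n$. \qed

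\subsection{The age of the blocks}

The next two examples use the fact that, without replacement, the blocks have on average been updated more recently than under independent sampling.

If the last update of block $i$ before $x_k$ was computed from $x_s$, we call $a_i(k)=(k-s)/n$ its \emph{age}. To define ages during the first epoch, we pretend that block $i$ was updated at time $s=i-1-n$. Let $\bar a(k)$ be the mean age of the blocks. Under independent uniform sampling, its expectation tends to $1$.

\begin{lemma}\label{lem:age}
Let the indices be without replacement and let $k=Kn+t$ with $0\leq t<n$. Then the numbers $na_i(k)$ are distinct positive integers, and
\[
\bar a(k)\leq\frac{n+1}{2n}+\frac{t(n-t)}{n^2}\leq\frac34+\frac1{2n}.
\]
\end{lemma}

\begin{proof}
For the blocks already visited in the current epoch, the numbers $na_i(k)$ are $1,\dots,t$. For the other $n-t$ blocks, they have the form $t+\ell$ with distinct $\ell\in\{1,\dots,n\}$. The total is at most $\sum_{\ell\leq t}\ell+\sum_{\ell=t+1}^n(t+\ell)=\frac{n(n+1)}2+t(n-t)$.
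\end{proof}

\subsection{Proof of Theorem~\ref{th:rr}~b)}

Write $x^{(i)}=(p^{(i)},q^{(i)},r^{(i)})$. Let $p,q,r$ be the means of these three coordinates over the blocks, and set
\[
e=p-q,\qquad v=\frac{r-q}{200}.
\]
Let $g$ be the indicator of the subspace $\{p^{(1)}=\dots=p^{(n)}=q\}$, and let
\[
f(x)=n\,\phi(p,q,r),\qquad\phi=\frac{(q-r+100e)^2}{200}+\frac{(r-9800e)^2}{400}.
\]
The trace of $\nabla^2\phi$ is $\frac{100^2+99^2+1}{100}+\frac{2\cdot9800^2+1}{200}<10^6$, so we may take $\beta_i=10^6/n$. Every block of $\nabla f$ equals $\nabla\phi$, and
\[
\partial_p\phi+\partial_q\phi=e-2v,\qquad-\partial_r\phi=50e-3v-\frac q{200}.
\]
The projection of a point $x$ onto the subspace has blocks $(\frac{p+q}2,\ q^{(i)}+\frac{p-q}2,\ r^{(i)})$. Applying it to $x-\nabla f(x)$, we find that the update of block $i$ is
\begin{equation}\label{eq:upd}
p^{(i)}\leftarrow q+v,\qquad q^{(i)}\leftarrow q^{(i)}+v,\qquad r^{(i)}\leftarrow r^{(i)}-\partial_r\phi .
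\end{equation}
With subscripts denoting time, this gives
\begin{equation}\label{eq:qv}
q_{k+1}=q_k+\frac{v_k}n,\qquad
v_{k+1}=v_k+\frac1{200n}\Big(50e_k-4v_k-\frac{q_k}{200}\Big).
\end{equation}

Start from $x_0^{(i)}=(\frac{i-1}n,0,200)$, and set $v_s=1$ and $q_s=s/n$ for $-n\leq s\leq0$. Then the first relation in \eqref{eq:qv} holds for all $k\geq-n$. Moreover, for all $k\geq0$ we have $p_k^{(i)}=q_s+v_s$ with $s=k-na_i(k)$. We prove by induction on $k\geq0$ that
\begin{equation}\label{eq:cone}
0\leq q_k\leq200v_k\qquad\text{and}\qquad
v_s\leq v_{s+1}\leq\Big(1+\frac1{8n}\Big)v_s\quad(-n\leq s<k).
\end{equation}
This is clear for $k=0$. Assume that it holds at time $k$. Take a block $i$ of age $a$, and let $s=k-na$. Then $(1-\frac a8)v_k\leq v_s\leq v_k$ and $av_s\leq q_k-q_s\leq av_k$. Hence
\[
\Big(1-\frac98a\Big)v_k\leq p_k^{(i)}-q_k\leq\max(1-a,0)\,v_k .
\]
We average over $i$ and use Lemma~\ref{lem:age}. On the left, $\bar a(k)\leq\frac79$ because $n\geq18$. On the right, the mean of $\max(1-a,0)$ is at most $\frac12$ because the ages are distinct positive multiples of $\frac1n$. Thus $\frac18v_k\leq e_k\leq\frac12v_k$.

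The bracket in \eqref{eq:qv} therefore lies between $\frac54v_k$ and $21v_k$, and
\[
\Big(1+\frac1{160n}\Big)v_k\leq v_{k+1}\leq\Big(1+\frac1{8n}\Big)v_k .
\]
Also $0\leq q_{k+1}\leq200(1+\frac1{200n})v_k\leq200v_{k+1}$, which proves \eqref{eq:cone} at time $k+1$.

We have shown that $v_k\geq(1+\frac1{160n})^k$. By \eqref{eq:upd}, $v_k$ is a coordinate of the residual. \qed

\begin{remark}
The large constant buys divergence for all permutations. Divergence in expectation occurs much earlier. Drop the coordinate $r$ and take $\phi=\frac14(13q-11p)^2$, so that $\beta_i=145/n$. The first two updates in \eqref{eq:upd} then hold with $v=6e-q$.

Under random reshuffling, condition on the start of an epoch, where the mean $p$ has value $p_0$. The value $p^{(i)}$ overwritten at each step has expectation $p_0$. The expectations of $w=q-p_0$, $v$ and $e$ therefore obey
\[
w\leftarrow w+\frac vn,\qquad v\leftarrow v+\frac{6w-v}n,\qquad e\leftarrow e+\frac wn,
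\]
with $w=-e$ initially. Let $X=(1+\frac2n)^n$ and $Z=(1-\frac3n)^n$. One epoch acts linearly on the expectation of $(-e,v)$. It maps $(1,2)$ to $(\frac{3-X}2,2X)$ and $(1,-3)$ to $(\frac{2+Z}3,-3Z)$, so its determinant is $(8X+27Z-5XZ)/30$. For $n\geq3$ we have $X>4$ and $0\leq Z<\frac1{20}$, and the determinant exceeds $1$. Since the mean block of the residual is $(v-e,v)$, the expected residual is unbounded for some initial point.
\end{remark}

\subsection{Proof of Theorem~\ref{th:pd}}

Fix $\mu>0$ with $3\mu^2\leq c$, and let $\delta>0$ be small. The constants in $O(\cdot)$ below depend only on $n$ and $\mu$. Write $x^{(i)}=(p^{(i)},q^{(i)})$, with means $p$ and $q$. Let $g$ be the indicator of $\{p^{(1)}=\dots=p^{(n)}=\delta q\}$, and take
\[
Mx=\sum_i\big(\delta^2q^{(i)}-\mu(p^{(i)}-\delta q^{(i)})\big),\qquad\sigma=\frac1n .
\]
Here $m_1=n$, $\beta_i=0$ and $\rho_i=(2-\frac1n)(\mu^2+(\delta^2+\mu\delta)^2)$, which is at most $c$ for small $\delta$. On the domain of $g$, we have $Mx=n\delta^2q$. Thus the origin is a saddle point, and every saddle point satisfies $q=y=0$.

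Put $\xi^{(i)}=(p^{(i)}-\delta q)/\delta^3$, with mean $\xi$. Then $\sigma Mx=\delta^2(q-\mu\delta\xi)$. The projection of a point $x$ onto the domain of $g$ has blocks $(\delta q',\,q^{(i)}-q+q')$, where $q'=(q+\delta p)/(1+\delta^2)$. Since $h^\star=0$, an iteration with index $i$ acts as follows:
\begin{gather*}
q\leftarrow q+\frac{\delta^2}nV,\qquad
y\leftarrow y+\frac{\delta^2}n(q-\mu\delta\xi),\qquad
\xi^{(i)}\leftarrow V-\frac Vn,\qquad
\xi^{(j)}\leftarrow\xi^{(j)}-\frac Vn\quad(j\neq i),\\
\text{where}\quad V=\frac{\delta^2\xi-y-2\delta^2(q-\mu\delta\xi)}{1+\delta^2}.
\end{gather*}

Let $\eta^{(i)}=\xi^{(i)}+(1-a_i)y$, where $a_i$ is the current age of block $i$. Suppose that, at the start of an epoch,
\begin{equation}\label{eq:slow}
\max_i|\eta^{(i)}|\leq\delta R,\qquad R:=(q^2+y^2)^{1/2}>0 .
\end{equation}
This holds at the initial point $x_0^{(i)}=(\delta,1)$, $y_0=0$.

The epoch consists of $n$ linear steps with bounded coefficients, so $q$, $y$ and the $\xi^{(i)}$ remain $O(R)$. Hence $q$ and $y$ vary by $O(\delta^2R)$, and $V=-y+O(\delta^2R)$. A step therefore resets $\eta^{(i)}$ to $O(\delta^2R)$ if it updates block $i$, and changes it by $O(\delta^2R)$ otherwise. Every block is updated, so \eqref{eq:slow} holds again at the start of the next epoch when $\delta$ is small. Furthermore, $\xi=-(1-\bar a)y+O(\delta R)$ throughout the epoch.

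In terms of the values $q,y$ at the start of the epoch, the total increments are thus
\[
\Delta q=-\delta^2y+O(\delta^4R),\qquad
\Delta y=\delta^2q+\mu\theta\delta^3y+O(\delta^4R),
\]
where $\theta$ is the average of $1-\bar a$ over the epoch. By Lemma~\ref{lem:age},
\[
\theta\geq\frac{n-1}{2n}-\frac{n^2-1}{6n^2}=\frac{(n-1)(2n-1)}{6n^2}\geq\frac18 .
\]
Let $W=q^2+y^2+\frac{\mu\delta}8qy$, which lies between $R^2/2$ and $2R^2$ for small $\delta$. Over one epoch,
\[
\Delta W=2\mu\theta\delta^3y^2+\frac{\mu\delta^3}8(q^2-y^2)+O(\delta^4R^2)
\geq\frac{\mu\delta^3}8R^2-O(\delta^4R^2)\geq\frac{\mu\delta^3}{32}W,
\]
provided that $\delta$ is small enough. All these estimates are uniform in the permutations. Hence $q_k^2+y_k^2$ grows geometrically, and so does the distance to the set of saddle points. \qed

\section{Conclusion}

With non-separable functions, the admissible step sizes of coordinate descent depend strongly on how the blocks are selected. For $h=0$, the condition of Fercoq and Bianchi is asymptotically optimal under independent sampling. Random reshuffling costs a factor of order $n$ in the worst case, and the cyclic rule a factor of order $n\ln n$. With a dual variable and sampling without replacement, no rescaling of their condition is sufficient.

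Several questions remain. We have not determined whether $b_n^{\rm ind}$ is exactly $1+1/n$, and our two bounds on $n\,b_n^{\rm rr}$ are far apart. Our examples without replacement use blocks of dimension two or three, so the critical values for scalar blocks could be larger. Finally, our convergence results control the residual and, for bounded solution sets, the distance to the solutions. They do not assert that the iterates have a limit when the solution is not unique.

\end{document}
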